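# Optimal Normalization in Attention Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants and over all possible normalisers, how small the gradients of a sharply selective attention head can be. Suppose a head selects the top $N$ of $L$ tokens in $\mathbb R^d$ with logit tolerance $\delta$, and put $m=\log(eL/N)$. If its weights depend on the logits alone, its output has sensitivity $\Omega(m/\delta)$ already for $d=2$. We construct a sparse normaliser that also reads the tokens. Its output has sensitivity $O(1/\delta)$ to the query and $O(\sqrt{\min\{d,m\}}/\delta)$ to arbitrary changes of the logits. Both stay bounded as $L\to\infty$, and neither can be improved. For Gaussian tokens with any covariance we find the optimal logit sensitivity: only the leading $\log L$ principal directions incur a length penalty. Finally, stable selection needs an active set of exactly $N+d$ tokens.

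## 1 Introduction

An attention head must single out a few tokens from a long context while remaining trainable. At fixed temperature, softmax loses the first ability as the length $L$ grows [1, 2]. Multiplying the logits by $\log L$ restores it [3, 4, 5], but multiplies the worst-case Jacobian by the same factor. Mudarisov, Burtsev, Petrova and State [1] study this conflict and ask whether one rule can combine length adaptation, sparsity and stable gradients. They also ask what happens for non-spherical embeddings and for several heads.

The strongest general result suggests that no such rule exists. Epasto, Mahdian, Mirrokni and Zampetakis [6] proved that every selective map from logits to weights has Lipschitz constant $\Omega(\log L)$ from $\ell_\infty$ to $\ell_1$.

**Our view: the normaliser should see the tokens.** Later layers receive only the weighted average of the tokens. A normaliser that knows the tokens can arrange for large changes in the weights to cancel in that average. We show exactly how much this gains.

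1. **Upper bound.** One normaliser has exact zeros, selects at every length, and has output gradients bounded independently of $L$ (Theorem 1). This answers the design question of [1].
2. **Lower bound.** That normaliser is optimal for four Jacobian norms simultaneously (Theorem 2).
3. **Geometric bound.** For Gaussian embeddings, the optimal sensitivity is an explicit function of the covariance spectrum (Theorem 3).
4. **Active-set bound.** The optimal output can be formed from $N+d$ tokens, and any smaller budget forces a discontinuity (Theorem 4).
5. **Heads and depth.** A bounded number of ordinary heads cannot remove the factor $\log L$. For logit-only rules it can compound at every layer (Proposition 1, Corollary 2).

## 2 Theoretical Analysis

Let $X\in\mathbb R^{L\times d}$ have rows $x_1,\dots,x_L$ with Euclidean norm $\|x_i\|\le1$. For a query $q\in\mathbb R^d$ and a bias $b\in\mathbb R^L$, the logits are $z=Xq+b$. A standard head fits this form with $x_i$ the concatenation of its key and value. The bias represents positional terms and any token-wise change of the logits.

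Fix $1\le N\le L/2$ and set
$$P_N=\Big\{\alpha\in[0,1/N]^L:\sum_i\alpha_i=1\Big\},\qquad m=\log(eL/N),\qquad \mu=\min\{d,m\}.$$
A *normaliser* is any map $(q,b,X)\mapsto\alpha\in P_N$. Its *context vector* is $s=X^\top\alpha$. Ordinary attention has $N=1$. A normaliser is *logit-only* if it depends on $z$ alone. Examples are softmax, sparsemax, entmax, Scalable-Softmax and every rule in the framework of [1].

Let $z_{(1)}\ge\dots\ge z_{(L)}$ be the sorted logits. A normaliser is *$\delta$-selective* if, on every input,
$$z_i<z_{(N)}-\delta\ \Rightarrow\ \alpha_i=0,\qquad z_i>z_{(N+1)}+\delta\ \Rightarrow\ \alpha_i=1/N. \tag{1}$$
Condition (1) expresses both sparsity and length adaptation. A normaliser is *weakly $\delta$-selective* if, on every input,
$$\langle\alpha,z\rangle\ge\frac1N\sum_{j\le N}z_{(j)}-\delta. \tag{2}$$
Condition (1) implies (2) with $2\delta$, since mass moved out of the top $N$ loses at most $2\delta$ in logit. Softmax at temperature $T$ satisfies (2) with $\delta=T\log L$.

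We write $G_{q\to s}$, $G_{q\to\alpha}$, $G_{b\to s}$ and $G_{b\to\alpha}$ for the Lipschitz constants of the indicated maps, maximised over the other arguments. We measure $q$ and $s$ in $\ell_2$, $b$ in $\ell_\infty$, and $\alpha$ in $\ell_1$. The norm $\ell_\infty$ is appropriate because one parameter update moves all logits at once.

Throughout, $c,C>0$ are universal constants, and $\Delta$ denotes the difference between a primed and an unprimed quantity. Proofs are in Appendix A.

### 2.1 Optimal gradient sensitivity

For $\lambda,\nu>0$ define
$$\alpha^\circ=\operatorname*{arg\,max}_{\alpha\in P_N}\Big\{\langle\alpha,z\rangle-R(\alpha)-\frac\nu2\|X^\top\alpha\|^2\Big\},\qquad R(\alpha)=\frac{\lambda}{N(1+1/m)}\sum_i(N\alpha_i)^{1+1/m}. \tag{3}$$
The objective is strictly concave. Its maximiser satisfies
$$\alpha_i^\circ=\frac1N\,\operatorname{clip}_{[0,1]}\Big(\frac{\langle q-\nu s^\circ,x_i\rangle+b_i-\tau}{\lambda}\Big)^{m},\qquad s^\circ=X^\top\alpha^\circ,$$
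where $\tau$ makes the weights sum to one. So the head subtracts a multiple of its own output from its query.

**Lemma 1.** *For two inputs put $\eta=\max_i\|\Delta x_i\|$ and*
$$\kappa=\frac{\lambda}{em},\qquad E=\|\Delta b\|_\infty+(\|q'\|+\nu)\eta,\qquad Q=\|\Delta q\|+\nu\eta .$$
*Then*
$$\|\Delta s^\circ\|\le\frac{E}{\sqrt{\kappa\nu}}+\frac Q\nu+\eta,\qquad \|\Delta\alpha^\circ\|_1\le\frac E\kappa+\frac Q{\sqrt{\kappa\nu}}.$$
*This holds for all $1\le N\le L$. If $X=X'$, no bound on the token norms is needed.*

Here $\kappa$ plays the role of a temperature. The weights respond to the logits at the usual rate $1/\kappa$, but the feedback slows the output to rate $1/\sqrt{\kappa\nu}$.

To remove the remaining dependence on $L$, we average over a small perturbation of the query. Let $\xi\in[-1,1]^d$ have independent coordinates with density $\cos^2(\pi t/2)$. Take $\lambda=\nu=\delta/5$ and set
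$$\alpha^\star(q,b,X)=\mathbb E\,\alpha^\circ\big(q+\lambda\xi/\sqrt d,\;b,\;X\big).$$

**Theorem 1.** *The normaliser $\alpha^\star$ is $\delta$-selective. For any two inputs, with $\varepsilon=\|\Delta b\|_\infty+(\|q'\|+\delta)\max_i\|\Delta x_i\|$,*
$$\|\Delta s^\star\|\le\frac C\delta\big(\|\Delta q\|+\sqrt\mu\,\varepsilon\big),\qquad \|\Delta\alpha^\star\|_1\le\frac C\delta\big(\sqrt\mu\,\|\Delta q\|+m\,\varepsilon\big).$$
*The same holds for $\alpha^\circ$ with $m$ in place of $\mu$.*

The lower bounds rest on the next lemma. Selectivity forces the output, viewed as a vector field, to have large divergence, while a small Lipschitz constant limits that divergence.

**Lemma 2.** *Let $N=1$ and fix tokens of any norm. Suppose their first $r$ coordinates are $\bar x_i=Ay_i$, where $A\ne0$ is an $r\times r$ matrix and $\|y_i\|\le1$. Put $w=\mathbb E\max_i\langle g,\bar x_i\rangle$ with $g\sim\mathcal N(0,I_r)$. On these tokens, every weakly $\delta$-selective normaliser has*
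$$\min\{G_{b\to s},\,G_{q\to\alpha}\}\ge\frac{w^2}{6\delta\|A\|_F}.$$

**Theorem 2.** *For every weakly $\delta$-selective normaliser, each of the four Lipschitz constants is at least $c$ times the corresponding entry below.*

| | context vector $s$ | weights $\alpha$ |
|---|---|---|
| query $q$ | $1/\delta$ | $\sqrt\mu/\delta$ |
| bias $b$ | $\sqrt\mu/\delta$ | $m/\delta$ |

*The bound on $G_{b\to s}$ holds for any map whose output is always within $1/4$ of $X^\top\alpha$ for some $\alpha\in P_N$ satisfying (2).*

By Theorem 1, a single normaliser attains all four entries. The last sentence of Theorem 2 covers networks of any depth, width or architecture. Logit-only rules are worse in three of the four entries.

**Corollary 1.** *If $d\ge2$, all four constants of a weakly $\delta$-selective logit-only normaliser are at least $cm/\delta$.*

### 2.2 Geometrical interpretation

Theorem 2 concerns the worst context. We now take $N=1$ and ask for the optimum on a given context $X$, with no restriction on token norms. Let $G^*(X)$ be the infimum, over weakly $\delta$-selective normalisers, of the Lipschitz constant of $b\mapsto s(0,b,X)$.

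**Theorem 3.** *Let $L\ge3$ and let the tokens be independent $\mathcal N(0,\Sigma)$ vectors. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. With probability at least $1-CL^{-c}$,*
$$G^*(X)\asymp\frac1\delta\Big(\operatorname{tr}\Sigma+\log L\sum_{j\le\lceil\log L\rceil}\sigma_j^2\Big)^{1/2},$$
*with universal implied constants.*

Normalise $\operatorname{tr}\Sigma=1$. Sensitivity $O(1/\delta)$ is then possible exactly when the leading $\lceil\log L\rceil$ directions carry an $O(1/\log L)$ share of the variance. For isotropic tokens with $d\ge\log L$, the optimum is of order $(1+\log L/\sqrt d)/\delta$. The length penalty therefore disappears at $d\asymp\log^2L$.

### 2.3 Size of the active set

Condition (1) allows many nonzero weights when many logits are nearly tied. Sparse implementations need a fixed budget.

**Theorem 4.**

1. *Some $\delta$-selective normaliser has context vector $s^\star$ and never more than $N+d$ nonzero weights.*
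2. *Let $L\ge N+d$. Every $\delta$-selective normaliser whose context vector is continuous in $b$ has at least $N+d$ nonzero weights on some input. If its weights are continuous in $b$, all $L$ are nonzero on some input.*

In the worst case, then, a budget of $N+d-1$ rules out continuity, and one more token permits the optimal output sensitivity.

### 2.4 Heads and depth

Letting each score depend on its own token does not replace the feedback in (3), even with several heads.

**Proposition 1.** *Let $N=1$ and*
$$\alpha_i=\frac1H\sum_{h=1}^H\frac{F_h(z_i,x_i)}{\sum_jF_h(z_j,x_j)},$$
*where each $F_h$ is positive, may depend on $L$, and is $C^1$ and nondecreasing in its first argument. If this rule is weakly $\delta$-selective, then $G_{q\to s}\ge 2\log(L-1)/(9H\delta)$.*

Now consider $D$ layers, each updating token states by $y_j\mapsto\phi(y_j,s_j)$. Here $s_j$ is the context vector for the query $f_q(y_j)$, a fixed bias, and the tokens $f_x(y_i)$. Assume that $\phi,f_q,f_x$ are $B$-Lipschitz, $\|f_q\|\le B$ and $\|f_x\|\le1$. Measure a sequence of states by its largest norm.

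**Corollary 2.** *With $\alpha^\star$, every such network is $(C_{B,\delta}\sqrt\mu)^D$-Lipschitz, where $C_{B,\delta}$ depends only on $B$ and $\delta$. With any Lipschitz, weakly $\delta$-selective, logit-only normaliser, some such network with $B=1$ and $d=2$ has Lipschitz constant at least $(cm/\delta)^D$.*

## 3 Computation

We report no experiments, but the cost of (3) can be bounded. The averaging in $\alpha^\star$ is unnecessary when $m\le d$, which covers usual head sizes. Let $p(z)$ be the logit-only rule obtained from (3) with $\nu=0$. One *pass* evaluates $X^\top p(\cdot)$ once.

**Proposition 2.** *For $\nu=\lambda$ and $0<\epsilon<1/2$, the vector $s^\circ$ can be computed to accuracy $\epsilon$ in $O(\sqrt m\log(m/\epsilon))$ passes that differ only in their query.*

Our gradient bounds apply to the exact solution. We do not claim them for a truncated, unrolled iteration.

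## 4 Discussion

Three lines of earlier work are closest to ours.

1. *Logit-only rules.* These include sparsemax and entmax [7, 8], sparse top-$k$ operators [9] and logarithmic rescaling [3, 4, 5]. Our $R$ is an entmax regulariser with a length-dependent exponent. For $N=1$, the entry $G_{b\to\alpha}\asymp\log L/\delta$ is due to [6], including a construction with exact zeros. We give a short proof of that lower bound for completeness. Product exponential measures serve a related purpose in [10].
2. *Quadratic smoothing.* A quadratic penalty on the mean appears in Nesterov smoothing [11] and SparseMAP [12]. It accounts for the $O(1/\delta)$ query bound, but alone it gives only Hölder continuity in the tokens.
3. *Random smoothing.* Averaging over a perturbed query is the idea behind perturbed optimisers [13] and the Steiner point [14, 15], whose Lipschitz constant has the optimal order $\sqrt d$. Gaussian query noise also gives $G_{q\to\alpha}=O(\sqrt{\log L}/\delta)$ under weak selectivity.

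Lemma 2 is a nonlinear form of the classical trace argument for projection constants. A factor $\sqrt{\log L}$ also appears in the Johnson–Lindenstrauss extension theorem [16], which has no selection constraint. To our knowledge, the following results are new:

- the sharp order $\sqrt{\min\{d,\log(eL/N)\}}/\delta$ for the output's sensitivity to the logits;
- the simultaneous attainment of all four optima with exact zeros;
- the covariance law of Theorem 3 and the threshold of Theorem 4.

The results have limits. They control the largest gradient and say nothing about convergence of training. We have not optimised constants, and $\log L$ is moderate at current lengths, so the practical gain needs testing. Theorem 3 uses weak selectivity, and its normaliser knows $\Sigma$.

## 5 Conclusions

Sharp selection in long contexts does not require growing output gradients. The factor $\log L$ comes from computing weights from logits alone. Once the normaliser reads the tokens, the unavoidable cost is $1/\delta$ for the query and $\sqrt{\min\{d,m\}}/\delta$ for the logits.

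**Practical takeaways.** No temperature schedule removes the length penalty, whereas output feedback does for the query. Under a Gaussian model, the variance in the leading $\log L$ directions measures the cost that remains.

**Future directions.** It remains to characterise $G^*(X)$ for every deterministic context, and to decide whether a constant number of passes can attain the optimum.

## References

[1] T. Mudarisov, M. Burtsev, T. Petrova, R. State. Limitations of normalization in attention mechanism. NeurIPS 2025, arXiv:2508.17821.

[2] P. Veličković, C. Perivolaropoulos, F. Barbero, R. Pascanu. Softmax is not enough (for sharp size generalisation). ICML 2025.

[3] D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL 2022.

[4] K. Nakanishi. Scalable-Softmax is superior for attention. Preprint, 2025.

[5] S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Critical attention scaling in long-context transformers. Preprint, 2025.

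[6] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. NeurIPS 2020, arXiv:2010.11450.

[7] A. Martins, R. Astudillo. From softmax to sparsemax. ICML 2016.

[8] B. Peters, V. Niculae, A. Martins. Sparse sequence-to-sequence models. ACL 2019.

[9] M. Sander, J. Puigcerver, J. Djolonga, G. Peyré, M. Blondel. Fast, differentiable and sparse top-k. ICML 2023.

[10] L. Cheng, Q. Cheng, Y. Wang. On Property (H) of $c_0$ and Lipschitz problems of Gromov and Johnson. arXiv:2609.15817.

[11] Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.

[12] V. Niculae, A. Martins, M. Blondel, C. Cardie. SparseMAP. ICML 2018.

[13] Q. Berthet et al. Learning with differentiable perturbed optimizers. NeurIPS 2020.

[14] K. Przesławski, D. Yost. Continuity properties of selectors and Michael's theorem. Michigan Math. J., 1989.

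[15] M. Sellke. Chasing convex bodies optimally. SODA 2020.

[16] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A Theory justification

We use one smoothing inequality repeatedly. Let $\xi$ be as in Section 2.1, in any dimension, and put $\zeta_j=\pi\tan(\pi\xi_j/2)$. The $\zeta_j$ are independent, with mean $0$ and variance $\pi^2$. For a Lipschitz map $f$ into a finite-dimensional normed space, integration by parts gives $\mathbb E(\partial_uf)(\rho\xi)=\rho^{-1}\mathbb E[\langle u,\zeta\rangle f(\rho\xi)]$. Hence
$$\|\mathbb E(\partial_uf)(\rho\xi)\|\le\frac{\pi\|u\|}{\rho}\sup_{\|y\|_\infty\le\rho}\|f(y)\|. \tag{4}$$

### Proof of Lemma 1

Drop the superscript $\circ$, and put $a=\Delta\alpha$ and $u=X^\top a$. Let $\gamma$ be an interior point of the segment from $\alpha$ to $\alpha'$, so that $\gamma_i>0$ whenever $a_i\ne0$. The second derivative of $R$ at $\gamma$ in direction $a$ is
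$$\sum_{a_i\neq0}\frac{a_i^2}{c_i},\qquad c_i=\frac{m}{\lambda N}(N\gamma_i)^{1-1/m}.$$
Jensen's inequality gives $\sum_ic_i\le(m/\lambda)(L/N)^{1/m}\le1/\kappa$. By Cauchy–Schwarz and integration along the segment,
$$\langle\nabla R(\alpha')-\nabla R(\alpha),a\rangle\ge\kappa\|a\|_1^2. \tag{5}$$

The optimality conditions for the two maximisers are
$$\langle z-\nabla R(\alpha)-\nu Xs,\,a\rangle\le0\le\langle z'-\nabla R(\alpha')-\nu X's',\,a\rangle .$$
We also have
$$\Delta z=X\Delta q+(\Delta X)q'+\Delta b,\qquad X's'-Xs=X\Delta s+(\Delta X)s',$$
with $\|s'\|\le1$ and $\|\Delta s-u\|\le\eta$. Subtracting the optimality conditions and using (5) gives
$$W^2:=\kappa\|a\|_1^2+\nu\|u\|^2\le E\|a\|_1+Q\|u\|.$$
Since $\|a\|_1\le W/\sqrt\kappa$ and $\|u\|\le W/\sqrt\nu$, we obtain $W\le E/\sqrt\kappa+Q/\sqrt\nu$. Both claims follow. The token norms were used only to bound $(\Delta X)s'$. ∎

### Proof of Theorem 1

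*Selectivity.* Consider $\alpha=\alpha^\circ(q+y,b,X)$ with $\|y\|\le\lambda$, and keep $z=Xq+b$. Suppose that $i\ne j$, $\alpha_j>0$ and $\alpha_i<1/N$. Moving mass from $j$ to $i$ cannot improve (3). Since every partial derivative of $R$ lies in $[0,\lambda]$,
$$z_i-z_j\le\lambda+\|y-\lambda s\|\,\|x_i-x_j\|\le5\lambda=\delta. \tag{6}$$
If $z_j<z_{(N)}-\delta$ and $\alpha_j>0$, some top-$N$ token has weight below $1/N$, contradicting (6). If $z_i>z_{(N+1)}+\delta$ and $\alpha_i<1/N$, some token outside the top $N$ has positive weight, again contradicting (6). So (1) holds for every $y$, and therefore for the average.

*Bounds in $m$.* Change $q$ first, and then change $(b,X)$ at the query $q'$. For the first change, Lemma 1 gives
$$\|\Delta s\|\le\|\Delta q\|/\lambda,\qquad\|\Delta\alpha\|_1\le\sqrt{em}\,\|\Delta q\|/\lambda.$$
For the second, apply it at the query $q'+y$, where $E\le\varepsilon$ and $Q=\lambda\eta$. This gives
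$$\|\Delta s\|\le\sqrt{em}\,\varepsilon/\lambda+2\eta,\qquad\|\Delta\alpha\|_1\le em\,\varepsilon/\lambda+\sqrt{em}\,\eta.$$
Here $\eta\le\varepsilon/\delta$, and averaging over $y$ preserves all four bounds.

*Bounds in $d$.* Put $\rho=\lambda/\sqrt d$. Apply (4) to $f(y)=\alpha^\circ(q+y,b,X)$, which has $\ell_1$ norm one. For the first change this gives $\|\Delta\alpha^\star\|_1\le\pi\sqrt d\,\|\Delta q\|/\lambda$.

Let $\Phi_{b,X}(q)$ be the optimal value in (3). The maximiser is unique, so $\nabla\Phi_{b,X}=s^\circ$ by Danskin's theorem. At the query $q'+y$, changing $(b,X)$ changes the objective, and hence $\Phi$, by at most $\|\Delta b\|_\infty+(\|q'\|+2\lambda)\eta\le\varepsilon$. Apply (4) to $f(y)=\Phi_{b',X'}(q'+y)-\Phi_{b,X}(q'+y)$. For the second change this gives $\|\Delta s^\star\|\le\pi\sqrt d\,\varepsilon/\lambda$. ∎

### Proof of Lemma 2

We may assume $w>0$. Let $G<\infty$ be either Lipschitz constant. For $\theta\in\mathbb R^r$ we produce the logits $z_i=\langle\theta,\bar x_i\rangle$ in one of two ways. For $G_{b\to s}$ we use the bias, with $q=0$. For $G_{q\to\alpha}$ we use the query, with $b=0$.

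Let $h(\theta)$ be the first $r$ coordinates of $s$. By (2), $\langle\theta,h(\theta)\rangle\ge\max_i\langle\theta,\bar x_i\rangle-\delta$. So for $t>0$,
$$\mathbb E\langle g,h(tg)\rangle\ge w-\delta/t. \tag{7}$$

To bound the left side from above, we may take the $G$-Lipschitz map to be smooth, since mollification preserves $G$ and converges uniformly. Put $a_i=\partial(s_1,\dots,s_r)/\partial b_i$ in the first case and $a_i=\nabla_\theta\alpha_i$ in the second. In both cases
$$\operatorname{div}h=\sum_i\langle a_i,\bar x_i\rangle,\qquad\sum_i|\langle a_i,u\rangle|\le G\|u\|\quad\text{for all }u\in\mathbb R^r.$$
Therefore, at every point,
$$\operatorname{div}h\le\sum_i\|A^\top a_i\|=\sqrt{\pi/2}\;\mathbb E\sum_i|\langle a_i,Ag\rangle|\le\sqrt{\pi/2}\;G\|A\|_F.$$
By Gaussian integration by parts, the left side of (7) is at most $t\sqrt{\pi/2}\,G\|A\|_F$. Take $t=2\delta/w$ and use $4\sqrt{\pi/2}<6$. ∎

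### Proof of Theorem 2

Let $n=\lfloor L/N\rfloor\ge2$, so that $\log n\asymp m$. Split the positions into at most $n$ groups of size at least $N$, and give each group a common token and bias. The group masses form a weakly $\delta$-selective rule with $N=1$. It has the same context vector and no larger Lipschitz constants. We may therefore assume $N=1$ and use any number of tokens from $2$ to $n$.

*The entry $1/\delta$.* Take the tokens $\pm e_1$ and $b=0$. By (2), the query $2\delta e_1$ gives $s_1\ge1/2$, and the query $-2\delta e_1$ gives $s_1\le-1/2$. The same logits can be produced by the bias. Hence all four constants are at least $1/(4\delta)$.

*The entries $\sqrt\mu/\delta$.* Take $r=\min\{d,\lfloor\log_2n\rfloor\}\asymp\mu$ and the tokens $\{\pm r^{-1/2}\}^r$. Apply Lemma 2 with $A=I_r$ and $w=\sqrt{2r/\pi}$. If the output is accurate only to $1/4$, then (7) holds with $w-\sqrt r/4\ge\sqrt r/2$ in place of $w$. The rest of that proof is unchanged.

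*The entry $m/\delta$.* By the first step we may assume $n\ge64$. Let $G=G_{b\to\alpha}<\infty$, put $t=16\delta/\log n$, and define $f(y)=\alpha(0,ty,X)$.

Let $J$ be the Jacobian of $f$ at a point of differentiability. For independent random signs $\epsilon_i$,
$$\sum_i|J_{ii}|=\mathbb E\sum_i\operatorname{sign}(J_{ii})\,\epsilon_i(J\epsilon)_i\le tG.$$
Let $Y_1,\dots,Y_n$ be independent standard exponential variables. Integration by parts gives
$$tG\ge\mathbb E\sum_i(1-e^{-Y_i})\,\partial_if_i(Y)=1-2\,\mathbb E\sum_ie^{-Y_i}f_i(Y).$$

Put $M=\max_iY_i$. Condition (2) says that $\sum_if_i(Y)(M-Y_i)\le(\log n)/16$. So the indices with $M-Y_i>(\log n)/2$ carry mass at most $1/8$. Since $\mathbb Ee^{-M}=1/(n+1)$,
$$\mathbb E\sum_ie^{-Y_i}f_i(Y)\le\frac18+\frac{\sqrt n}{n+1}\le\frac14 .$$
Thus $G\ge\log n/(32\delta)$. ∎

### Proof of Corollary 1

By Theorem 2 there are $z\ne z'$ with $\|\Delta\alpha\|_1\ge cmt/\delta$, where $t=\|\Delta z\|_\infty$. Take $b=z$ and
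$$x_i=2^{-1/2}\big(\Delta z_i/t,\ \operatorname{sign}\Delta\alpha_i\big).$$
Moving $q$ from $0$ to $\sqrt2\,te_1$ changes the logits from $z$ to $z'$. It changes the second coordinate of $s$ by $\|\Delta\alpha\|_1/\sqrt2$. This bounds $G_{q\to s}$, which is the smallest of the four constants for a logit-only rule. ∎

### Proof of Theorem 3

The case $\Sigma=0$ is trivial. Otherwise rotate and rescale so that $\Sigma$ is diagonal with trace one. Put
$$r=\lceil\log L\rceil,\qquad V=\sum_{j\le r}\sigma_j^2,\qquad\omega=4\sqrt{V\log L},\qquad k=\min\{L,\lceil1/V\rceil\}.$$
We must show that $\delta G^*\asymp1+\omega$. Split $X=(\bar X,\tilde X)$ into its first $r$ columns and the rest, padding with zeros if necessary.

*Typical contexts.* We use two standard facts [17]. A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Kt$ with probability at most $e^{-t^2/2}$. A matrix with $k$ independent $\mathcal N(0,S)$ rows has expected operator norm at most $\sqrt{\operatorname{tr}S}+\sqrt{k\|S\|}$.

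With probability at least $1-CL^{-c}$, the following four statements hold.

(a) We have $\bar x_i=Ay_i$ with $\|y_i\|\le1$, where $A=4\sqrt{\log L}\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\|A\|_F=\omega$. Indeed, $L$ standard Gaussian vectors in $\mathbb R^r$ all have norm at most $\sqrt r+2\sqrt{\log L}$, except with probability $1/L$.

(b) The width in Lemma 2 satisfies $w\ge c\omega$. Its mean is at least $c\sqrt{V\log L}$, as one sees by conditioning on $g$. It is also a $\sqrt V$-Lipschitz function of the underlying standard Gaussians.

(c) The tokens have diameter at least $1$. By the Paley–Zygmund inequality, each of $\lfloor L/2\rfloor$ disjoint pairs is that far apart with probability at least $1/12$.

(d) Every $k$ rows of $\tilde X$ have operator norm at most $6$. A union bound over at most $L^k$ sets, with $t=2\sqrt{k\log L}$, bounds these norms by $1+\sigma_{r+1}(\sqrt k+2\sqrt{k\log L})$. Now use $\sigma_{r+1}^2\le V/r$ and $k\le2/V$.

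*Lower bound.* Lemma 2 with (a) and (b) gives $G^*\ge c\omega/\delta$. Next let $x_i,x_j$ realise the diameter $\ell\ge1$. By (2), the biases $4\delta e_i$ and $4\delta e_j$ put $s$ within $\ell/4$ of $x_i$ and $x_j$ respectively. Hence $G^*\ge1/(8\delta)$.

*Upper bound: construction.* Put $\lambda=\delta/25$. We blend a rule for few competing tokens with a rule for many.

Let $\beta(z)$ maximise $\langle\beta,z\rangle-\frac{2\lambda}3\sum_i\beta_i^{3/2}$ over the simplex. Then $\beta_i=(z_i-\tau)_+^2/\lambda^2$ with $\tau\ge z_{(1)}-\lambda$. The threshold $\tau$ is monotone in $z$ and commutes with adding a constant, so it is $1$-Lipschitz in $\ell_\infty$. Factoring a difference of squares gives
$$\|\Delta\beta\|\le4\|\Delta z\|_\infty/\lambda. \tag{8}$$

Let $\gamma(z)$ be the maximiser in (3) with logits $z$, tokens $\tilde X$, $N=k$ and $\nu=\lambda k$. If $k=L$ it is constant. Otherwise $k\ge1/V$, and Lemma 1 gives
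$$\|\tilde X^\top\Delta\gamma\|\le\frac1\lambda\sqrt{\frac{e\log(eL)}k}\,\|\Delta z\|_\infty\le\frac{C\omega}\lambda\|\Delta z\|_\infty. \tag{9}$$

Put $\rho=\lambda/\omega$ and take $\xi\in[-1,1]^r$ as in (4). Define
$$\bar\beta(z)=\mathbb E\,\beta(z+\rho\bar X\xi),\qquad\bar\gamma(z)=\mathbb E\,\gamma(z+\rho\bar X\xi).$$
By (a), the perturbation moves each logit by at most $\rho\|A\xi\|\le\lambda$. The averages inherit (8) and (9). Our normaliser is
$$\alpha=\chi\bar\beta+(1-\chi)\bar\gamma,\qquad\chi=\operatorname{clip}_{[0,1]}\Big(\frac{z_{(1)}-z_{(k)}}\lambda-3\Big).$$

*Upper bound: selectivity.* The vector $\bar\beta$ is supported on logits within $3\lambda$ of $z_{(1)}$.

The vertices of $P_k$ are uniform on $k$-sets, so (d) gives $\|\tilde X^\top\gamma\|\le6/\sqrt k$ throughout $P_k$. The two penalties defining $\gamma$ thus sum to a number in $[0,19\lambda]$. Allowing $2\lambda$ for the perturbation, we get $\langle\bar\gamma,z\rangle\ge z_{(k)}-21\lambda$. When $\chi<1$ we have $z_{(k)}>z_{(1)}-4\lambda$. So (2) holds with $25\lambda=\delta$.

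*Upper bound: sensitivity.* Each of $\beta$ and $\gamma$ is the gradient of its optimal value $\Phi(z)$, which is $1$-Lipschitz in $\ell_\infty$. Apply (4) to $f(y)=\Phi(z'+\bar Xy)-\Phi(z+\bar Xy)$. It shows that $\bar X^\top\bar\beta$ and $\bar X^\top\bar\gamma$ are $\pi\omega/\lambda$-Lipschitz. Together with (9), this makes $X^\top\bar\gamma$ a $C\omega/\lambda$-Lipschitz map.

Where $\chi>0$, the vector $\bar\beta$ has fewer than $k$ nonzero entries. For two such inputs, (d) and (8) give
$$\|\tilde X^\top\Delta\bar\beta\|\le12\|\Delta\bar\beta\|\le48\|\Delta z\|_\infty/\lambda.$$
So $X^\top\bar\beta$ is $C(1+\omega)/\lambda$-Lipschitz on $\{\chi>0\}$.

Finally, $\chi$ is $2/\lambda$-Lipschitz, and every token has norm at most $6+\omega$ by (a) and (d). The product rule now shows that $s$ is $C(1+\omega)/\lambda$-Lipschitz. If $\chi$ vanishes at one of the two inputs, the change in $\chi X^\top\bar\beta$ is bounded directly by $(6+\omega)|\Delta\chi|$. ∎

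### Proof of Theorem 4

1. Consider the polytope of all $\alpha\in P_N$ that satisfy $X^\top\alpha=s^\star$ and agree with $\alpha^\star$ wherever $\alpha_i^\star\in\{0,1/N\}$. It is nonempty, and all its points satisfy (1). Choose a vertex. At most $d+1$ of its coordinates lie strictly between $0$ and $1/N$. If there is at least one such coordinate, at most $N-1$ coordinates equal $1/N$. In either case at most $N+d$ are nonzero.

2. Take $d+1$ affinely independent tokens $x_1,\dots,x_{d+1}$, let all others be $0$, and put $q=0$ and $M=2(d+1)\delta$. For $y$ in the simplex on $d+1$ coordinates, give the distinguished tokens the logits $My_i$. Give $N-1$ other tokens the logit $M+2\delta$, and give the rest logit $0$.

Then $z_{(N)}\ge2\delta$ and $z_{(N+1)}\le M$. By (1), the $N-1$ high tokens have weight $1/N$, and every token with logit $0$ has weight $0$. Thus $\beta(y)=N(\alpha_1,\dots,\alpha_{d+1})$ lies in the simplex, and $\beta_i=0$ whenever $y_i=0$. It is continuous, because it gives the barycentric coordinates of $Ns$.

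The sets $K_i=\{y:\beta_i(y)\ge1/(d+1)\}$ are closed. The face spanned by any index set $I$ is covered by the sets $K_i$ with $i\in I$. The Knaster–Kuratowski–Mazurkiewicz lemma states that such sets have a common point. At that point $N+d$ weights are nonzero. If the weights themselves are continuous, the same argument applies with $L-N+1$ distinguished tokens. ∎

### Proof of Proposition 1

Assume $L\ge3$ and put $\ell=\log(L-1)$. Take $n$ copies of $e_1$ and $L-n$ copies of $-e_1$, with $q=te_1$ and $b=0$. The functions $\psi_h(t)=\log F_h(t,e_1)-\log F_h(-t,-e_1)$ are nondecreasing, and
$$s_1=\frac1H\sum_h\tanh\frac12\Big(\psi_h(t)+\log\frac n{L-n}\Big).$$
By (2), $s_1\ge1/2$ at $(t,n)=(2\delta,1)$, and $s_1\le-1/2$ at $(-2\delta,L-1)$. Some head's $\tanh$ term therefore differs by at least $1$ between these inputs. For that head, $\psi_h(2\delta)>\ell$ and $\psi_h(-2\delta)<-\ell$.

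By the mean value theorem, some $t$ has $|\psi_h(t)|\le\ell$ and $\psi_h'(t)\ge\ell/(2\delta)$. The numbers $\log\frac n{L-n}$ run from $-\ell$ to $\ell$ in steps of at most $\log4$. So we can choose $n$ with $|\psi_h(t)+\log\frac n{L-n}|\le\log2$. The derivative of $\tanh$ there is at least $8/9$, and the other heads contribute nonnegatively. Hence $\partial_ts_1\ge2\ell/(9H\delta)$. ∎

### Proof of Corollary 2

The upper bound follows by applying Theorem 1 in each layer.

For the lower bound, take $X$ and $b$ from the proof of Corollary 1, and let $\varphi(t)$ be the second coordinate of $s(te_1,b,X)$. This function is Lipschitz and has a difference quotient of size at least $cm/\delta$. So $|\varphi'(t_0)|\ge cm/\delta$ at some point $t_0$. The rule is logit-only, so we can shift $b$ to make $t_0=0$.

Use states $(x,t)$. Let $f_x$ project $x$ onto the unit ball, let $f_q=\operatorname{clip}_{[-1,1]}(t)\,e_1$, and let $\phi((x,t),s)=(x,\langle s,e_2\rangle-\varphi(0))$. On the states $(x_i,t)$ with a common $t$, each layer acts by $t\mapsto\varphi(t)-\varphi(0)$ near $0$. The derivative of $D$ layers at $0$ is $\varphi'(0)^D$. ∎

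### Proof of Proposition 2

Define
$$\Psi(y)=\frac\lambda2\|y\|^2+\max_{\alpha\in P_N}\{\langle\alpha,z-\lambda Xy\rangle-R(\alpha)\}.$$
This function is $\lambda$-strongly convex, and $\nabla\Psi(y)=\lambda\big(y-X^\top p(z-\lambda Xy)\big)$. One gradient costs one pass with the query $q-\lambda y$. The optimality condition of (3) shows that the gradient vanishes at $y=s^\circ$.

By (5), $p$ is $1/\kappa$-Lipschitz from $\ell_\infty$ to $\ell_1$. So $\nabla\Psi$ is $\lambda(1+em)$-Lipschitz. For condition number $K$, accelerated gradient descent reduces the distance to the minimiser by a factor $\epsilon$ in $O(\sqrt K\log(K/\epsilon))$ steps [18]. Apply this with $K=1+em$, starting from $y=0$. ∎
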